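# On Margin Maximization in Deep Univariate ReLU Networks: Forced Folding and Chance-Level Error on Clean Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, margin maximization in depth-2 ReLU networks learns every target with $r$ sign changes from $\tilde O(r/\varepsilon)$ examples, for any width and any input distribution. We prove that this is false at every depth $L\ge4$, even for the global maximizer of the margin. At depth 4, for every large sample size there is a noiseless problem with ten sign changes on which every sufficiently wide max-margin network has test error close to $1/2$. At every greater depth, eighteen sign changes suffice for constant error, whether or not the biases are penalized. The proofs rest on a width-independent rigidity theorem: a constant number of examples can force every near-optimal network to fold the line.

## 1 Introduction

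A network with more parameters than examples can fit its sample in many ways, so its test error depends on which fit training prefers. For homogeneous classifiers, gradient flow (GF) converges in direction to a KKT point of the max-margin problem (Lyu and Li, 2020; Ji and Telgarsky, 2020). Safran, Vardi and Lee (2022) found a setting where this preference alone explains generalization. If univariate labels come from a teacher of width $r$, then every KKT point of a depth-2 ReLU network has $O(r)$ linear regions. The resulting sample complexity does not involve the width, the margin or the distribution.

We ask whether this survives depth. There is reason to hope so, since in one dimension depth increases the curvature available at a given product of layer norms by only a constant factor (Nakhleh and Nowak, 2026). We show that this constant factor is enough to prevent learning. To gain it, a deep network must fold the line. If the fold places a positive interval on top of a negative one, then the later layers see pure label noise, and memorizing that noise can cost less norm than undoing the fold.

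Section 2 states the main results. Section 3 presents the rigidity theorem, Section 4 builds the hard distributions, and Section 5 gives a positive result for regular densities. The longer proofs are in the appendices.

### Our contributions

- For every $L\ge4$, we construct noiseless problems with $2^{L-1}+2$ sign changes on which every wide max-margin network has $\Omega(n)$ linear regions and chance-level test error (Theorem 2.1). The failure extends to weak weight decay, and to GF from an open set of initializations (Corollary 2.3).
- For every $L\ge5$, eighteen sign changes and inverse-polynomial separation suffice for constant error, under all three usual treatments of the biases (Theorem 2.2).
- We determine, layer by layer, the structure of every near-optimal network on a family of sawtooth datasets, at all depths and widths (Theorem 3.2).

### Related work

**Shallow univariate networks.** Savarese et al. (2019) and Boursier and Flammarion (2023) described the depth-2 norm in function space. Drabik et al. (2026) characterized the max-margin classifiers, and showed under a mild assumption that with penalized biases they have the fewest possible kinks. Kornowski et al. (2023) and Joshi et al. (2024) studied overfitting of noisy labels. Our labels are noiseless.

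**Norm and depth.** Sawtooth functions built by folding are due to Montúfar et al. (2014) and Telgarsky (2015). We prove a converse, in which near-minimal norm forces such a construction. Our starting inequality, Lemma 3.1, is a discrete form of the known fact that ReLU layers add little curvature; see Nakhleh and Nowak (2026, Theorem 4.3). Ongie and Parhi (2026) study the function spaces induced by deep weight decay. Parkinson et al. (2024) show, for regression with a tuned trade-off between norm and loss, that depth 3 learns with polynomially many samples whatever depth 2 does. For margin maximization we obtain a separation in favor of the shallow network.

**Bias towards low rank.** Timor et al. (2023) showed that norm minimization makes layers nearly rank one on average as the depth grows. Jacot (2023) observed that very deep networks can underestimate the rank of the target. We work at fixed depth with scalar inputs, and turn low rank into a lower bound on the test error.

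## 2 Preliminaries and main result

**Notations.** Let $\sigma(z)=\max\{z,0\}$ and $a^\pm=\sigma(\pm a)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Absolute values of vectors and matrices are entrywise. A network predicts $+1$ exactly where its output is positive.

**Neural networks.** A network of depth $L$ is given by
$$h_0(x)=x,\qquad Z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(Z_l),\qquad \mathcal N_\theta=Z_L\in\mathbb R .$$
It is *homogeneous* if it has no biases after the first layer. For $L=2$ this is the architecture of Safran et al. (2022).

**Margin maximization.** Given a sample $(x_i,y_i)_{i=1}^n$, consider
$$\min_\theta\|\theta\|^2\quad\text{s.t.}\quad y_i\mathcal N_\theta(x_i)\ge1\ \text{ for all } i. \tag{1}$$
A feasible $\theta$ is *$\alpha$-optimal* if its objective is at most $1+\alpha$ times the infimum. Global minimizers are $\alpha$-optimal for every $\alpha\ge0$.

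### 2.1 Main result

**Theorem 2.1.** *Let $L\ge4$, $\delta\in(0,1)$ and $n\ge n_0(L,\delta)$. There are a distribution on $[-1,1]$, a target with $2^{L-1}+2$ sign changes and a number $\alpha>0$ such that the following holds with probability at least $1-\delta$ over $n$ noiseless examples. For every homogeneous architecture of depth $L$ with hidden widths at least $n+5$, every $\alpha$-optimal network changes sign at least $n/5$ times and has test error at least $\frac12-\delta$.*

A target with $r$ sign changes is the sign of a depth-2 network of width $r+1$. So on the same distributions, depth-2 KKT points have $O(r)$ linear regions and error $\tilde O(r/n)$ (Safran et al., 2022, Theorem 4.2 and Corollary 5.1). Deep networks of bounded width that fit the sample also generalize, because their VC dimension is bounded. The failure therefore requires both depth and width.

**Theorem 2.2.** *For every $\delta\in(0,1)$ there is $p>0$ with the following property. Let $L\ge5$ and $n\ge n_0(L,\delta)$. There are a target with 18 sign changes and a distribution on an $n^{-7L}$-separated subset of $[-1,1]$, whose positive class has probability at least $p$, such that the following holds with probability at least $1-\delta$. Every $n^{-14}$-optimal network of depth $L$ with hidden widths at least $n+5$ misclassifies at least a $1-\delta$ fraction of the positive class.*

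*This holds for homogeneous networks. It also holds for networks with biases in every layer, whether or not the biases appear in the objective of (1).*

**Corollary 2.3.** *On the event of Theorem 2.1, fix any architecture allowed there. Both conclusions of that theorem hold:*

1. *for GF on the exponential or logistic loss, at all times and in the directional limit, from a nonempty open set of initializations;*
2. *for every global minimizer of the logistic loss with sufficiently small positive weight decay.*

**Remark 2.1 (Scope).** The distributions depend on $n$, as is usual in distribution-free lower bounds. Corollary 2.3 gives failure with positive probability under Gaussian initialization, but we do not show that this probability is large. Depth 3 remains open.

## 3 Near-optimal networks fold the line

### 3.1 Required background

Fix a grid $x_0<\dots<x_m$. For a function $g$, let $\partial g\in\mathbb R^m$ be its vector of difference quotients on the grid intervals. For $d\in\mathbb R^m$, put $d_0=d_{m+1}=0$ and define the *curvature* at node $i$ by
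$$c_i(d)=d_{i+1}-d_i,\qquad 0\le i\le m .$$
A node is *concave* if $c_i<0$ and *convex* if $c_i>0$. The curvatures sum to zero. For a set $C$ of nodes, define
$$V(d)=\sum_ic_i(d)^-=\tfrac12\sum_i|c_i(d)|,\qquad \Lambda_C(d)=-\sum_{i\in C}c_i(d).$$
Then $|\Lambda_C|\le V$, and $\Lambda_C=V$ exactly when $c\le0$ on $C$ and $c\ge0$ elsewhere. Every alternating sum of a subsequence of $d$ has the form $\pm\Lambda_C(d)$. We write $V(g)$ for $V(\partial g)$, and likewise for $c_i$ and $\Lambda_C$. These maps act coordinatewise on vector-valued functions.

Call a network *normalized* if $\|W_l\|=1$ for all $l$, with arbitrary biases. Each of its layers is 1-Lipschitz.

**Lemma 3.1.** *On every grid, $c_i(\sigma(g))^-\le c_i(g)^-$. Hence a normalized network satisfies*
$$1=\|V(Z_1)\|\ge\|V(h_1)\|\ge\|V(Z_2)\|\ge\dots\ge V(Z_L).$$

*Proof.* Comparing values at neighboring nodes gives
$$\begin{aligned}
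g(x_i)\le0&\ \Longrightarrow\ \partial_i\sigma(g)\le0\le\partial_{i+1}\sigma(g),\\
g(x_i)>0&\ \Longrightarrow\ \partial_i\sigma(g)\le\partial_ig\ \text{ and }\ \partial_{i+1}\sigma(g)\ge\partial_{i+1}g .
\end{aligned}\tag{2}$$
This proves the first claim. The second follows from it and from $V(w\cdot h+b)\le|w|\cdot V(h)\le\|w\|\,\|V(h)\|$. ∎

### 3.2 Characterization of near-optimal networks

Fix $K\ge2$ and $\beta\in(0,\frac12]$. Put $T_0(x)=x$, $T_1(x)=|x|/2$ and $H_1=\frac12$. For $1\le k\le K-2$, let
$$T_{k+1}=(1-\beta)\,\sigma\big(T_k-(1-\beta)H_k\big)+\beta\,\sigma\big((1-\beta)H_k-T_k\big),\qquad H_{k+1}=\beta(1-\beta)H_k .$$
For $1\le k<K$, the function $T_k$ has $2^k$ linear pieces on $[-1,1]$, each mapping onto $[0,H_k]$. Write $T=T_{K-1}$ and $H=H_{K-1}$. For $0<\tau\le H/32$, define the last fold by
$$T_K=\tfrac12\sigma(T-H+4\tau)+\tfrac12\sigma(4\tau-T)-\tau .$$
It consists of $2^K$ short *ramps* between heights $\pm\tau$, and $2^{K-1}$ long *flats* at height $-\tau$. The two ramps next to a flat have slopes of equal magnitude.

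Let $G_k$ be the grid formed by $\pm1$ and the breakpoints of $T_k$. On it, let $e_k=\partial T_k$, let $P_k$ be the set of concave nodes of $e_k$, and let $\Lambda^k=\Lambda_{P_k}$. We will use the following facts.

- The vector $e_k$ does not depend on $\tau$.
- Its $2^k$ nonzero entries alternate in sign, and their absolute values sum to $V(e_k)=1$.
- $\Lambda^k(d)=\sum_{i:\,e_{k,i}\ne0}\operatorname{sign}(e_{k,i})\,d_i$.
- $P_k=G_{k-1}$ for $k\ge1$.

Label $G_K$ by the sign of $T_K$. A normalized network $f$ is *$\eta$-tight* if $yf(x)\ge(1-\eta)\tau$ on this dataset. This implies $\Lambda^K(f)\ge1-\eta$. In particular, by Lemma 3.1 no normalized network has margin above $\tau$.

**Theorem 3.2.** *Fix $K$, $L$ and $\beta$, and let $\eta>0$ be sufficiently small. Every $\eta$-tight network of depth $L$ has levels $0=k_1\le\dots\le k_L=K$, with $k_{l+1}-k_l\in\{0,1\}$, and unit vectors $v_l$ such that the following holds. Put*
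$$u_l=W_lv_l,\qquad E_l=W_l-u_lv_l^\top,\qquad z_l=v_l\cdot h_{l-1}.$$

1. *$\|E_l\|=O(\sqrt\eta)$.*
2. *If $k_l<K$, then on $[-1,1]$ the function $z_l$ is within $O(\eta)$ of its linear interpolant on $G_{k_l}$, whose slopes are $e_{k_l}+O(\sqrt\eta)$. In particular, $z_l=T_{k_l}+\mathrm{const}+O(\sqrt\eta)$.*
3. *Suppose $k_l=K-1$ and $k_{l+1}=K$. Refine $G_K$ by all breakpoints of neurons inside the flats, and let $\kappa=\sum_{i\notin P_K}|c_i(h_{l-1})|$ on this grid. Then $\|\kappa\|=O(\sqrt\eta)$ and $|v_l|\cdot\kappa=O(\eta)$.*

*The constants and the threshold on $\eta$ depend only on $K$, $L$ and $\beta$, and not on $\tau$ or the widths.*

Thus each layer either passes on a single scalar function or folds it once. The proof is in Appendix A. Its starting point is that, when Lemma 3.1 holds with equality, all neurons of a layer have the same absolute curvature up to scale. Besides passing and folding, this leaves only one configuration. That configuration makes the number of nonzero slopes divisible by 3 or 5, which is impossible for a power of two.

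## 4 Folding leads to memorization

Let $F$ be the rightmost flat. For $t\in[0,1]$, let $x(t)\in F$ be the point with $T(x(t))=(1+t)H/3$. The interval $A=x((0,1))$ has length
$$\lambda=\tfrac23H(1-\beta)^{2-K}.$$
The target is $+1$ on $\{T_K>0\}\cup A$ and $-1$ elsewhere. It has $2^K+2$ sign changes. The points $x(t)$ and $-x(t)$ have opposite labels for $0<t<1$, and the first fold identifies them.

Consider a sample consisting of all of $G_K$ and of points $\pm x(t)$, at least one of them in $A$. Assume that no $t$ occurs with both labels. The *folded sample* is the list $0=t_0<\dots<t_q=1$ of the values of $t$, with their labels $y_j$. We add $0$ and $1$ with label $-1$ if they are absent. Put
$$\Gamma=\sum_{j:\,y_j\ne y_{j+1}}\frac2{t_{j+1}-t_j},\qquad \eta_*=\frac{6\Gamma\tau}H,\qquad\text{so that}\qquad \frac{\lambda\eta_*}\tau=4\Gamma(1-\beta)^{2-K}. \tag{3}$$
Finally, multiply all inputs by $\varepsilon=\rho^{L-1}$, where $\rho\in(0,1)$. This controls the cost of the biases.

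**Lemma 4.1.** *Let $L\ge K+1$ and $\eta_*\le1$, and let the hidden widths be at least $n+5$. Let $\theta$ be $\tau^2$-optimal for the rescaled sample, under any of the three bias conventions. Then*
$$f(x)=\frac{\mathcal N_\theta(\varepsilon x)}{\varepsilon\prod_l\|W_l\|}$$
*is a normalized network with $yf\ge(1-\eta)\tau$ on the unscaled sample, where $\eta=\eta_*+O_L(\rho^2+\tau^2)$. In the homogeneous case, the first-layer bias of $f$ has norm $O(\sqrt\eta/\varepsilon)$.*

The proof, in Appendix B, shows that memorizing the folded labels has relative cost linear in $\tau$. Theorem 3.2 then implies that this budget buys only a difference of $o(\tau)$ between $f(x(t))$ and $f(-x(t))$. The margin is about $\tau$, so the network cannot fit the sample by telling the two intervals apart. It has to memorize, and it gives mirror images the same prediction. Appendices C and D carry this out.

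## 5 A regular density leads to a generalization bound

The construction uses oppositely labeled points that are very close together. When the density rules this out, deep max-margin networks do generalize.

**Proposition 5.1.** *Suppose the target has $r\ge1$ sign changes and the input density on $[-1,1]$ lies between two positive constants. With probability at least $1-\delta$, every 1-optimal homogeneous network with hidden widths at least $2r+1$ has test error $O\big(\log^2(n/\delta)/(\delta n)\big)$. The constant depends only on $r$, $L$ and the density bounds.*

The proof is in Appendix E.

## A Proof of Theorem 3.2

Take any sequence of $\eta$-tight networks with $\eta\to0$. The widths and $\tau$ may vary, and we pass to subsequences freely. Until Section A.4, constants may depend on the sequence.

Say that layer $l$ *carries* $e_k$ if, on $G_k$, the vector $v=\Lambda^k(h_l)$ satisfies $\|v\|\to1$ and $\partial(v\cdot h_l)\to e_k$.

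Layer $L-1$ carries $e_K$. Indeed, on each ramp the slope of $f$ has the sign of $e_{K,i}$ and magnitude at least $(1-\eta)|e_{K,i}|$. These magnitudes sum to at most 1, so each equals $|e_{K,i}|+O(\eta)$. Hence $f=-\tau(1+O(\eta))$ at the ends of the flats, and $\partial f=e_K+O(\eta)$. Also $W_L\Lambda^K(h_{L-1})\ge1-\eta$, and both factors have norm at most 1. So they differ, as vectors, by $O(\sqrt\eta)$.

### A.1 Limit neurons

Suppose layer $l$ carries $e_k$, and work on $G_k$. By Lemma 3.1, $\|V(Z_j)\|\to1$ and $\|V(h_j)\|\to1$ for $1\le j\le l$. For each neuron $i$ of layer $j$ with $V(Z_{j,i})>0$, place mass $V(Z_{j,i})^2$ at the point
$$(d,\hat d)=(\partial Z_{j,i},\,\partial h_{j,i})/V(Z_{j,i}).$$
These points lie in a fixed compact set, so the measures converge weakly along a subsequence to a probability measure $\mu_j$. We call the points of its support *limit neurons*. They satisfy $V(d)=V(\hat d)=1$. Let $\mu_0$ be the point mass at $\hat d=(1,\dots,1)$. Put $\nu_j=\int|c(\hat d)|\,d\mu_j$, a measure of total mass 2 on the nodes.

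Call a set $C$ of nodes *extremal* for layer $j$ if $\|\Lambda_C(h_j)\|\to1$. Equivalently, $|\Lambda_C(\hat d)|=1$ for all its limit neurons. In that case every $\Lambda_C(\hat d)\,c(\hat d)$ is nonpositive on $C$ and nonnegative elsewhere. Therefore
$$d_C:=\lim\partial\big(\Lambda_C(h_j)\cdot h_j\big)=\int\Lambda_C(\hat d)\,\hat d\,d\mu_j \tag{4}$$
has curvature $-\nu_j$ on $C$ and $+\nu_j$ elsewhere. In particular, $\nu_j(C)=1$.

**Lemma A.1.** *Every limit neuron $(d,\hat d)$ of a layer $1\le j\le l$ has the following properties.*

1. *Each $\hat d_i$ lies between $0$ and $d_i$. The vectors $d$ and $\hat d$ have the same concave nodes, and agree on the intervals next to them.*
2. *If a node is convex for $d$ but not for $\hat d$, then $\hat d$ vanishes on the intervals next to it.*
3. *If $k=K$ and $\hat d=d\ne0$ on both ramps next to a flat, then $\hat d=d$ on the flat.*
4. *The concave set $C$ of $d$ is extremal for layer $j-1$, and $d=d_C$. Consequently, two limit neurons of layer $j$ with disjoint concave sets have opposite $d$.*

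*Proof.* Item 1. The first claim holds because $\sigma$ is nondecreasing and 1-Lipschitz. We have $c(\hat d)^-\le c(d)^-$ with equal sums, so equality holds at every node. At a concave node the second line of (2) applies, and equal curvature forces equality in both of its inequalities.

Item 2. The second line of (2) would make the node convex for $\hat d$. So the first line applies, and both slopes vanish.

Item 3. Along neurons converging to $(d,\hat d)$, consider $\sigma(-Z)/V(Z)$, whose slopes tend to $\hat d-d$. It eventually vanishes at one end of each of the two ramps, since otherwise its slope there would tend to $-d_i\neq0$ along a subsequence. It is therefore $o(1)$ at both ends of the flat, and the length of the flat is bounded below.

Item 4. The rows $w_i$ of $W_j$ satisfy $V(Z_{j,i})\le\|w_i\|$, and the squares of both sides have sums tending to 1. So $(d,\hat d)$ is a limit of neurons with $V(Z_{j,i})/\|w_i\|\to1$ and with a fixed concave set $C'$. For these neurons, $w_i\cdot\Lambda_{C'}(h_{j-1})/\|w_i\|\to1$. Thus $C'$ is extremal and $\|w_i/\|w_i\|-\Lambda_{C'}(h_{j-1})\|\to0$, which gives $d=d_{C'}$. Nodes outside the support of $\nu_{j-1}$ play no role, so we may replace $C'$ by $C$. Finally, two disjoint sets of $\nu_{j-1}$-mass 1 are complementary in that support. ∎

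### A.2 Each layer passes or folds

**Lemma A.2.** *If layer $l\ge1$ carries $e_k$, then one of the following holds.*

- *(Pass) Every limit neuron of layer $l$ has $d=\hat d=\pm e_k$, and layer $l-1$ carries $e_k$.*
- *(Fold) We have $k\ge1$. Every limit neuron has $\Lambda^k(\hat d)=1$, the vector $d$ takes exactly the two values $\pm\partial T_{k-1}$, and layer $l-1$ carries $e_{k-1}$.*

*Proof.* Put $s=\Lambda^k(\hat d)\in\{\pm1\}$. By (4), $e_k=\int s\hat d\,d\mu_l$, with no cancellation of curvature. In particular, the concave nodes of a limit neuron are concave for $se_k$. If both values of $s$ occur, then $sd$ is constant by Lemma A.1(4). So the following three cases are exhaustive.

**Case 1: $sd$ equals a constant vector $z$.** Each $e_{k,i}$ lies between $0$ and $z_i$, so $1=\sum_i|e_{k,i}|\le\Lambda^k(z)\le1$. Hence $z_i=e_{k,i}$ and $\hat d_i=d_i$ wherever $e_{k,i}\ne0$. Lemma A.1(3) extends this to the flats. By Lemma A.1(4), layer $l-1$ carries $e_k$.

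In the other two cases $s$ is constant. Put $e=se_k=\int\hat d\,d\mu_l$. The concave nodes of $e$ are those that are concave for some limit neuron. At such a node, every other $d$ is convex while its $\hat d$ is not. Lemma A.1(1,2) therefore gives:

> (∗) Next to a concave node of $e$, the slope of $e$ is the integral of $d$ over the neurons that are concave at that node.

**Case 2: $s$ is constant and $d$ takes exactly two values $\pm z$.** Let $\pi_\pm>0$ be their masses. The concave nodes of $e$ are those where $c(z)\ne0$. The first and last slopes of $e$ are nonzero, hence so are those of $z$. Both end nodes are therefore concave for $e$, which forces $k\ge1$ and $s=1$. So $c(z)$ is supported exactly on $P_k=G_{k-1}$.

Between consecutive nodes of $G_{k-1}$, the vector $z$ has a constant value $\zeta$. By (∗), the slope of $e$ next to either node is $\pi_+\zeta$ if that node is concave for $z$, and $-\pi_-\zeta$ if it is convex. This slope is negative at the left node and positive at the right one. So the two nodes are of different kinds, and $|\zeta|$ is the sum of the two magnitudes. That sum is the absolute slope of $T_{k-1}$. Moreover, $\zeta<0$ exactly when the left node is concave for $z$, so the signs alternate. Thus $z=\pm\partial T_{k-1}$.

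It follows that $\nu_{l-1}$ is supported on $G_{k-1}$, so deleting the other nodes does not affect the limits in (4) for layer $l-1$. By Lemma A.1(4), that layer carries $e_{k-1}$.

**Case 3: $s$ is constant and two values $d,d'$ are neither equal nor opposite.** We derive a contradiction in three steps.

*Step 1: four types of neurons.* Here $l\ge2$, because $\nu_0$ is supported on two nodes. Split the support of $\nu_{l-1}$ according to whether $c(d)$ and $c(d')$ agree. Both parts are nonempty. The concave sets of $d$ and $d'$ are both extremal, so for each limit neuron of layer $l-1$, the curvature $c(\hat d)$ is supported in one part.

This divides layer $l-1$ into two classes, of masses $\pi,\pi'>0$. By Lemma A.1(1,4), the preactivation slopes equal a fixed vector $z$ on the first class and $-z$ on the second. Let $U$ and $D$ be the integrals of $\hat d$ over the two classes. Let $U^-,D^-$ be their concave sets and $U^+,D^+$ their convex sets. These four sets are disjoint. Also, $U^-$ and $D^-$ are the concave and convex sets of $z$. By Lemma A.1(1,2),
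$$(U,D)=(\pi z,0)\ \text{ next to } U^-,\qquad (U,D)=(0,-\pi'z)\ \text{ next to } D^-. \tag{5}$$

The members of a class share a concave node, so they have the same sign in (4). Hence every limit neuron of layer $l$ has a *type* $d=aU+bD$ with $a,b\in\{\pm\}$. The masses $\omega_{ab}$ of the types satisfy
$$\omega_{++}+\omega_{--}>0,\qquad\omega_{+-}+\omega_{-+}>0.$$

At each concave node of $e$, the left slope is nonnegative and the right slope is nonpositive. Each nonzero slope of $e$ is next to exactly one concave node. Call $e$ *paired* if $e=-e_K$. Its concave nodes then come in pairs, each pair bounding a flat. If $e$ is not paired, every grid interval next to a concave node has nonzero slope.

In the paired case, the first node lies in $U^-\cup D^-$ because $z_1\ne0$, but it is not concave for $e$. After exchanging the classes if necessary, we may then assume
$$\omega_{++}=\omega_{+-}=0,\qquad \omega:=\omega_{--}\in(0,1). \tag{6}$$

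*Step 2: segments.* A *segment* is the stretch between two consecutive nodes of $U^-\cup D^-$. On a segment, $z$ has a constant value $\zeta$, and $U$ and $D$ are nondecreasing. Outside all segments $z=0$, and wherever $z=0$ we have $e=0$.

Suppose $\zeta\ne0$ and both ends lie in $U^-$. By (5), $U$ and $D$ are constant on the segment. If a type with $a=+$ occurred, (∗) would give $e$ the same nonzero slope to the right of one concave node and to the left of another, which is impossible. So the segment has no concave node of $e$, and $e$ vanishes on it. The same holds if both ends lie in $D^-$.

Thus all nonzero slopes of $e$ lie in *full* segments, which have $\zeta\ne0$ and one end in each of $U^-$ and $D^-$. Reflect such a segment, if necessary, so that its left end is in $D^-$. Then $\zeta>0$, $U$ increases from $0$ to $\pi\zeta$, and $Y:=-D$ decreases from $\pi'\zeta$ to $0$. The changes occur at the nodes of $U^+$ and $D^+$ respectively, so the segment contains nodes of both kinds.

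Let $n_*$ be the number of its ends that are concave for $e$. This number depends only on which types occur. It is 1 or 2, and it is 1 in the paired case. By (∗) and (5), each such end contributes one nonzero slope to the segment.

Next to a concave node of $e$ that lies in $U^+$ or in $D^+$, the slope of $e$ is respectively
$$\phi=\omega_{--}(Y-U)-\omega_{-+}(Y+U),\qquad \phi'=\omega_{--}(Y-U)+\omega_{+-}(Y+U).$$
We have $\omega_{--}>0$. In the paired case this is (6). In the unpaired case, $\omega_{--}=0$ would give an interior concave node with $\phi\le0$ on its left or with $\phi'\ge0$ on its right, which is impossible. So every node of $U^+\cup D^+$ is concave for $e$.

*Step 3: counting the nonzero slopes in a full segment.*

(i) Suppose $U=Y=0$ on some interval. The $D^+$ nodes precede it, and $\phi'\le0$ to the right of such a node forces $Y=0$ there. So there is exactly one $D^+$ node. Likewise there is exactly one $U^+$ node. Each has a zero slope on the side facing the other, so $e$ is paired and the two nodes bound a flat. The segment has 3 nonzero slopes. The two ramps at this flat have equal magnitude, which gives
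$$\omega\pi'=\pi. \tag{7}$$

(ii) Suppose $U+Y>0$ throughout. The ratio $(Y-U)/(Y+U)$ is nonincreasing. At each $U^+$ node it passes, weakly, through $\omega_{-+}/\omega_{--}$. At each $D^+$ node it passes through the strictly smaller value $-\omega_{+-}/\omega_{--}$. So all $U^+$ nodes precede all $D^+$ nodes. Between two consecutive nodes of the same kind, the relevant one of $\phi,\phi'$ is constant and is both nonnegative and nonpositive, hence zero.

If $e$ is not paired, there is therefore one node of each kind. The segment has $4+n_*\in\{5,6\}$ nonzero slopes.

Suppose $e$ is paired. The partner of a $U^+$ or $D^+$ node is not an end of the segment, since a concave end has a nonzero inner slope. It is not a node of the other kind, since $\phi\ne\phi'$. No node has zero slopes on both sides, so there are exactly two nodes of each kind. The segment has 5 nonzero slopes. Equating the ramp magnitudes at its two flats gives
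$$2(2\omega-1)\pi'=\pi,\qquad \pi'-\pi=\pi .$$
So $\omega=5/8$ and $\omega\pi'=5\pi/4$, which is incompatible with (7).

Consequently, all full segments have the same number of nonzero slopes, and that number is 3, 5 or 6. Their total is $2^k$, a contradiction. ∎

### A.3 The rate

We show by downward induction that there are levels $k_l$ such that layer $l-1$ carries $e_{k_l}$ and
$$\|W_l\Lambda^{k_l}(h_{l-1})\|\ge1-O(\eta). \tag{8}$$
This holds for $l=L$ with $k_L=K$. Layer 0 can carry only $e_0$, so the induction will end with $k_1=0$.

Assume the claim for $l+1$, with level $k$. Then $\|\Lambda^k(h_l)\|\ge1-O(\eta)$. Write $v_C=\Lambda_C(h_{l-1})$ on $G_k$, and let $w_i$ be the rows of $W_l$. Let $C_i$ consist of the concave nodes of $h_{l,i}$ that lie in $P_k$ if $\Lambda^k(h_{l,i})\ge0$, and of those outside $P_k$ otherwise. By Lemma 3.1,
$$|\Lambda^k(h_{l,i})|\le\Lambda_{C_i}(h_{l,i})\le\Lambda_{C_i}(Z_{l,i})=w_i\cdot v_{C_i}\le\|w_i\| .$$
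Hence
$$\sum_i\big(\|w_i\|^2-(w_i\cdot v_{C_i})^2\big)=O(\eta). \tag{9}$$
If $C$ is not extremal for layer $l-1$, then $\lim\|v_C\|<1$. So the rows whose $C_i$ is not extremal have total squared norm $O(\eta)$.

*Pass.* Here $\nu_{l-1}=|c(e_k)|$ has full support and gives mass 1 to $P_k$. An extremal $C_i$ has mass 1, so it is $P_k$ or its complement. Then $v_{C_i}=\pm\Lambda^k(h_{l-1})$, and (9) gives (8) with $k_l=k$.

*Fold.* Put $P=P_{k-1}$ and $Q=G_{k-1}\setminus P$. An extremal $C_i$ has mass 1, so it lies in $P_k=G_{k-1}$. We claim that it is $P$ or $Q$.

This is clear if $k=1$. If $k\ge2$, then $l\ge2$ and $C_i$ is also extremal on the grid $G_{k-1}$. Apply Lemma A.2 to layer $l-1$ on that grid. If this layer passes, then $|\Lambda_{C_i}(e_{k-1})|=1$ proves the claim. If it folds, then each of its limit outputs $\hat d$ has one zero and one nonzero slope at every node of $Q$, by Lemma A.1(1,2). So all of them are convex at all nodes of $Q$. Each node of $P$ is concave for one of them. Since $|\Lambda_{C_i}(\hat d)|=1$ for all of them, the claim follows.

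Both $P$ and $Q$ occur as $C_i$ with total squared row norm bounded below, because $\pi_\pm>0$. By (9),
$$\|v_P\|^2,\ \|v_Q\|^2\ge1-O(\eta).$$
Let $\kappa=\sum_{i\notin P_k}|c_i(h_{l-1})|$ and $\mathbf V=V(h_{l-1})$. Entrywise, $|v_P|+|v_Q|+\kappa\le2\mathbf V$ and $|v_P|,|v_Q|\le\mathbf V$. Taking the inner product with $\mathbf V$ gives
$$\tfrac12\|\kappa\|^2\le\mathbf V\cdot\kappa\le2-\|v_P\|^2-\|v_Q\|^2=O(\eta). \tag{10}$$
If $k=K$, the same holds on any refinement inside the flats, since this does not change $v_P$ or $v_Q$.

Let $v=\Lambda^{k-1}(h_{l-1})$. Passing from $G_k$ to $G_{k-1}$ distributes the curvature of each deleted node between the two nearest remaining nodes, with convex weights. So $|v-v_P|\le\kappa$ and $|v+v_Q|\le\kappa$. By (10),
$$\|v\|^2\ge\|v_P\|^2-2\mathbf V\cdot\kappa\ge1-O(\eta),$$
and $v_P$ and $-v_Q$ are within $O(\sqrt\eta)$ of $v$. Now (9) gives $\sum_i\operatorname{dist}(w_i,\mathbb Rv)^2=O(\eta)$. This proves (8) with $k_l=k-1$.

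### A.4 Completing the proof

Let $v_l$ be the unit vector along $\Lambda^{k_l}(h_{l-1})$. We have shown that every sequence with $\eta\to0$ has a subsequence along which (8) holds, (10) holds at each fold, and $\partial z_l$ has the sign of $e_{k_l}$ wherever $e_{k_l}\ne0$. These statements therefore hold with uniform constants for all small $\eta$. Otherwise, a sequence of counterexamples with $\eta\le1/j$ and constant $j$ would have no such subsequence.

Item 1 follows from (8), since $\|E_l\|^2=1-\|W_lv_l\|^2$. Item 3 follows from (10) and $|v_l|\le2\mathbf V$.

For item 2, note that $\Lambda^{k_l}(z_l)\ge1-O(\eta)$ and that $V(z_l)\le1$ on every grid. We first show, by downward induction, that $\partial_iz_l=e_{k_l,i}+O(\sqrt\eta)$ wherever $e_{k_l,i}\ne0$. The case $l=L$ follows from the start of this appendix. The signs are correct and the magnitudes sum to at most 1. By item 1, it is thus enough to prove
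$$\|\partial_iZ_l\|\ge|e_{k_l,i}|-O(\sqrt\eta).$$

At a pass, this follows from $\|\partial_iZ_l\|\ge|\partial_iz_{l+1}|$. At a fold, interval $i$ contains two intervals of $G_{k_{l+1}}$ on which the slopes of $z_{l+1}$ differ by $|e_{k_l,i}|+O(\sqrt\eta)$. By (10), the slope of $Z_l$ on each of them is $\partial_iZ_l+O(\sqrt\eta)$. The ReLU multiplies each coordinate of a slope by a number in $[0,1]$. So the difference is at most $\|\partial_iZ_l\|+O(\sqrt\eta)$, as required.

Finally, let $k_l<K$ and split an interval of $G_{k_l}$ at any point. In $\Lambda^{k_l}(z_l)$, replace the slope on this interval by the slope on either part. The result is still an alternating sum, so it is at most 1. Hence, in the direction of $\operatorname{sign}(e_{k_l,i})$, neither partial slope exceeds the full slope by more than $O(\eta)$. These two inequalities bound $z_l$ from above and below to within $O(\eta)$ of its interpolant. ∎

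## B Proof of Lemma 4.1 and an estimate on the flats

*Proof of Lemma 4.1.* Let $\psi\ge0$ be the linear interpolant of the points $(t_j,y_j+1)$, extended by zero outside $[0,1]$. Its slope changes have total magnitude $2\Gamma$. The function
$$f_*=T_K+\tau\,\psi(3T/H-1)$$
equals $\tau y$ on the sample. It has the form
$$f_*=-\tau+\sum_j\gamma_j\sigma(\pm(T-a_j)),\qquad\sum_j|\gamma_j|=1+\eta_*,$$
with at most $n+4$ terms and with $a_j\in[0,H]$.

Each of $T_1,\dots,T_{K-1}$ is a sum of the same form in the preceding function, with two coefficients of total magnitude 1. Implement each such sum by the neurons $\sqrt{|\gamma_j|}\,\sigma(\pm(\,\cdot\,-a_j))$, read out with weights $\operatorname{sign}(\gamma_j)\sqrt{|\gamma_j|}$. Pass the nonnegative function $f_*+\tau$ through any remaining layers with weight 1, and use the output bias $-\tau$. All weight matrices have rank one, and the product of their norms is $1+\eta_*$. The hidden biases have norm $O(1)$.

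Multiplying the biases by $\varepsilon$ gives a network that maps $\varepsilon x$ to $\varepsilon f_*(x)$. To make it homogeneous, add one neuron to each hidden layer. The first has bias $\rho$, and each later one reads its predecessor with weight $\rho$. The extra neuron in layer $l$ then has the constant value $\rho^l$. Supply the bias of layer $l+1$ from it, with weights $\varepsilon b_{l+1}/\rho^l$. These weights have norm $O(\rho)$ for hidden layers and $\tau$ for the output.

The product of the layer norms, with the bias counted in the first layer, is now at most $1+\eta_*+O_L(\rho^2+\tau^2)$. Rescale to margin 1 and equalize the layer norms. The resulting network is feasible under all three conventions. By the AM–GM inequality, every $\tau^2$-optimal $\theta$ satisfies
$$\prod_l\|W_l\|\le\frac{1+\eta}{\varepsilon\tau},\qquad \eta=\eta_*+O_L(\rho^2+\tau^2).$$
This gives $yf\ge\tau/(1+\eta)\ge(1-\eta)\tau$.

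In the homogeneous case, the same bound holds with $\|W_1\|$ replaced by $\|(W_1,b_1)\|$. So the margin of $f$ is at least
$$\frac{\tau}{1+\eta}\sqrt{1+\|b_1\|^2/\|W_1\|^2}.$$
This margin is at most $\tau$, so $\|b_1\|/\|W_1\|=O(\sqrt\eta)$. The first-layer bias of $f$ is $b_1/(\varepsilon\|W_1\|)$. ∎

For a piecewise linear $g$ and an open set $I$, let $\operatorname{Down}(g;I)$ be the total size of the downward jumps of $g'$ in $I$. Put
$$A^+=\{x\in F:\ H/4\le T(x)\le3H/4\}.$$

**Lemma B.1.** *Let $f$ be $\eta$-tight and positive at some point of $A$. Then the downward jumps of $f'$ inside the flats total at most $\eta$, and $f$ is $O(\eta)$-Lipschitz on $A^+$.*

*Proof.* Refine $G_K$ by the breakpoints of $f$ inside the flats. We have $V(f)\le1$, and the nodes of $P_K$ contribute at least $1-\eta$ to it. This proves the first claim.

So on $F$, the function $f$ is the sum of a convex function $\varphi$ and an $\eta$-Lipschitz function bounded by $\eta$. Since $f<0$ at the ends of $F$, we have $\varphi\le\eta$ on $F$. Also $\varphi\ge-\eta$ at a point of $A$, which is at distance $\Omega(1)$ from the ends of $F$. By convexity, $|\varphi|=O(\eta)$ on $F$, and hence $|\varphi'|=O(\eta)$ on $A^+$. ∎

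## C Proof of Theorem 2.1

Take $K=L-1$, and choose $\beta$ so small that
$$(1-\beta)^{2-K}\le1+\frac{\delta}{2n^4}.$$
Before rescaling, draw an input as follows.

- With probability $\delta/2$, it is uniform on $G_K\cup\{-x(0),-x(1)\}$.
- Otherwise it is $y\,x(t)$, with $y$ a uniform sign and $t$ uniform on $(0,1)$. Its label is then $y$.

For large $n$, the following hold with probability at least $1-\delta$, whatever $\beta$ and $\tau$ are. All atoms are sampled, the points of the folded sample are $n^{-3}$-separated, and their labels switch at least $n/5$ times. On this event, $1\le\Gamma\le2n^4$.

Set $\rho=\sqrt\tau/\log(1/\tau)$ and $\alpha=\tau^2$. We let $\tau\to0$ with $L,n,\delta,\beta$ fixed. All estimates below are uniform over the widths, the samples in the event and the $\alpha$-optimal parameters. So a single small $\tau$ will work for all of them.

Lemma 4.1 gives an $\eta$-tight homogeneous network $f$ with $\eta=(1+o(1))\eta_*=\Theta(\tau)$. From now on, weights and biases are those of $f$. Since $K=L-1$, Theorem 3.2 holds with $k_l=l-1$. Abbreviate
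$$Z=Z_{L-1},\qquad h=h_{L-2},\qquad z=z_{L-1},\qquad W=W_{L-1}=uv^\top+E .$$
Let $w_i$ and $E_i$ be the rows of $W$ and $E$, and write $f=\sum_ia_i\sigma(Z_i)$. We work on the refined grid of Theorem 3.2(3), with its vector $\kappa$.

**Step 1: neurons with negative output weight.** Let
$$\chi_i=\sum_{j\notin P_K}c_j(\sigma(Z_i))^+\le\|w_i\| .$$
Curvatures sum to zero, so Lemma 3.1 gives $\Lambda^K(\sigma(Z_i))\ge\chi_i-|w_i|\cdot\kappa$. Put
$$X=\sum_{a_i<0}|a_i|\,\|w_i\|,\qquad X'=\sum_{a_i<0}|a_i|\,\chi_i\le X .$$
Then
$$1-\eta\le\Lambda^K(f)\le\sum_{a_i>0}a_i\|w_i\|-X'+X\|\kappa\|\le1-X-X'+X\|\kappa\| .$$
Since $\|\kappa\|=O(\sqrt\eta)$, we obtain $X=O(\eta)$ and
$$X'\le(1+o(1))\frac\eta2,\qquad \sum_i(a_i-\|w_i\|)^2=O(\eta). \tag{11}$$

**Step 2: the preactivations are not large.** We claim that $\|Z(x)\|=O(M)$ on $[-1,1]$, where $M=\log^{L-1}(1/\tau)$.

Let $S_0$ be the set of $i$ for which $Z_i$ vanishes somewhere on $[-1,1]$. Each $Z_i$ is $\|w_i\|$-Lipschitz, so $\|Z_{S_0}(x)\|\le2$ there. For $i\notin S_0$, the function $\sigma(Z_i)$ is $Z_i$ or $0$ on $[-1,1]$, and thus $|\Lambda^K(\sigma(Z_i))|\le|w_i|\cdot\kappa$. Since $\|\Lambda^K(\sigma(Z))\|\ge1-\eta$, it follows that $\sum_{i\in S_0}\|w_i\|^2\ge1-O(\eta)$.

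By Theorem 3.2,
$$\|Z_{S_0}(x(1))-Z_{S_0}(x(0))\|=H/3+o(1).$$
So there is a point $x_0\in A$, not a breakpoint of any neuron, with $\|Z_{S_0}'(x_0)\|=\Omega(1)$.

By homogeneity, $Z(x_0)=JZ_1(x_0)$ and $Z'(x_0)=JW_1$, where $J$ is a product of $W_2,\dots,W_{L-1}$ and of diagonal 0–1 matrices. A matrix multiplies areas by at most the product of its two largest singular values. For each $W_l$ this product is $O(\sqrt\eta)$, by Theorem 3.2(1). The vectors $Z_1(x_0)$ and $W_1$ span a parallelogram of area at most $\|b_1\|=O(\sqrt\eta/\varepsilon)$. Hence $Z(x_0)$ and $Z'(x_0)$ span area
$$O\big(\eta^{(L-1)/2}/\rho^{L-1}\big)=O(M).$$
So $Z(x_0)=cZ'(x_0)+R$ for a scalar $c$ and a vector $R$ with $\|R\|=O(M)$. Restricting this identity to $S_0$ gives $|c|=O(M)$. The claim follows because $Z$ is 1-Lipschitz.

**Step 3: almost all output weight is on inactive neurons.** Let $S$ be the set of $i$ for which $Z_i$ is positive somewhere on $A^+\cup(-A^+)$. We claim that
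$$\|a_S\|=o(1). \tag{12}$$
Let $x_\pm$ be the ends of $F$. Since $f(x_\pm)<0$, Step 2 and (11) give
$$\sum_i\|w_i\|\,\sigma(Z_i(x_\pm))\le O(\sqrt\eta\,M)=o(1). \tag{13}$$
The rows with $\|E_i\|>H|u_i|/32$ have total squared norm $O(\eta)$. For any other row and all $x,x'\in[-1,1]$,
$$\big|Z_i(x')-Z_i(x)-u_i(T(x')-T(x))\big|\le(H/16+o(1))\,|u_i| .$$
Now $T\in[H/4,3H/4]$ on $\pm A^+$, while $T\le H/8$ at one end of $F$ and $T\ge7H/8$ at the other. So if such a row belongs to $S$, then one of the values $Z_i(x_\pm)$ is at least a positive constant times $\|w_i\|$. By (13), $\sum_{i\in S}\|w_i\|^2=o(1)$. Together with (11), this proves (12).

**Step 4: symmetry.** Since $L\ge4$, the function $T_{L-3}$ is even. Theorem 3.2 for layer $L-2$ therefore gives
$$\|h(x)-h(-x)\|\le\|Z_{L-2}(x)-Z_{L-2}(-x)\|=O(\sqrt\eta).$$
Let $x\in\overline A$. Since $z=T+\mathrm{const}+O(\sqrt\eta)$, there is $x'\in A^+$ with $|x'-x|=O(\sqrt\eta)$ and $z(x')=z(-x)$. Then
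$$\|Z(x')-Z(-x)\|=\|E(h(x')-h(-x))\|=O(\eta).$$
Only neurons in $S$ are active at $x'$ or at $-x$. By (12) and Lemma B.1,
$$|f(x)-f(-x)|\le O(\eta)\,|x-x'|+\|a_S\|\,O(\eta)=o(\tau). \tag{14}$$

**Step 5: curvature.** The neurons with $a_i<0$ contribute at most $X'$ to $\operatorname{Down}(f;A\cup-A)$. By Lemma 3.1, the others contribute at most
$$\sum_{i\in S}|a_i|\,|w_i|\cdot\kappa\le\|a_S\|\big(|v|\cdot\kappa+\|E\|\,\|\kappa\|\big)=o(\eta).$$
Define
$$g(t)=\frac{f(x(t))+f(-x(t))}{2\tau}.$$
By (3), (11) and the choice of $\beta$,
$$\operatorname{Down}(g;(0,1))\le(1+o(1))\frac{\lambda\eta_*}{4\tau}\le\Gamma+\delta+o(1). \tag{15}$$
By (14), there is $\xi=o(1)$ with $|f(\pm x(t))/\tau-g(t)|\le\xi$ for all $t$. In particular, $y_jg(t_j)\ge1-o(1)$. So $f(x(t_j))$ has sign $y_j$, and $f$ changes sign at least $n/5$ times.

**Step 6: the test error.** Take any sequence of nonoverlapping subintervals of $[0,1]$ on which $g$ alternately rises and falls, starting with a rise and ending with a fall. The sum of their absolute difference quotients is at most $\operatorname{Down}(g;(0,1))$. The gaps $(t_j,t_{j+1})$ with $y_j\ne y_{j+1}$ form such a sequence, with sum at least $\Gamma-o(1)$.

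Suppose $|g(t)|\le\xi$ at a point $t$ in a gap of length $\ell\le1$.

- If the ends of the gap have equal labels, add its two parts to the sequence. This adds at least $4-o(1)$ to the sum.
- If the labels differ and $t$ is at distance at least $\delta\ell/2$ from the midpoint, replace the gap by its shorter part. The absolute slope there is at least $\frac{2-o(1)}{(1-\delta)\ell}\ge\frac2\ell+2\delta-o(1)$.

Either case contradicts (15) for small $\tau$. So $|g|>\xi$ outside a set of measure at most $\delta$. Wherever $|g(t)|>\xi$, the values $f(x(t))$ and $f(-x(t))$ have the same sign, and one of the two points is misclassified. The test error is at least
$$\tfrac12(1-\delta/2)(1-\delta)\ge\tfrac12-\delta. \qquad\blacksquare$$

## D Proof of Theorem 2.2

Take $K=4$, $\beta=\frac12$ and $\tau=\rho=n^{-7}$. Choose $B\ge1$ with $16e^{-B/3}\le\delta^2$, and put $p=\delta/(2048B)$ and $N=\lfloor n/B\rfloor$. Before rescaling, the distribution has three uniform parts:

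- mass $\delta p/2$ on $G_K$;
- mass $p$ on the positive sites $x((j-\frac12)/N)$, for $1\le j\le N$;
- the remaining mass on the negative sites $-x(j/N)$, for $0\le j\le N$.

For large $n$, the rescaled support is $n^{-7L}$-separated.

Call the cell $[(j-1)/N,j/N]$ *covered* if the negative sites at both of its ends are sampled. For large $n$, a given cell is uncovered with probability at most $2e^{-B/3}$. By Markov's inequality and the law of large numbers, the following hold with probability at least $1-\delta$. All of $G_K$ is sampled, at most $\delta N/4$ cells are uncovered, and the number $k$ of sampled positive sites lies in $[1,2pn]$.

Each label switch in the folded sample involves a positive site and a gap of length at least $1/(2N)$. Hence $1\le\Gamma\le8Nk$. Lemma 4.1 gives an $\eta$-tight $f$ with $\eta\le2\eta_*=O(n^{-5})$.

**Symmetry.** By Theorem 3.2, there are layers $l_1<l_2<l_3$ of levels $1,2,3$. Fix $x\in A$. We construct points $x_j=x+O(\sqrt\eta)$ with
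$$\|Z_{l_j}(x_j)-Z_{l_j}(-x)\|=O(\eta^{j/2}),\qquad j=1,2,3.$$
Since $T_1$ is even, we may take $x_1=x$.

Given $x_j$ with $j\le2$, put $l=l_{j+1}$. The layers are 1-Lipschitz, so $h_{l-1}(x_j)$ and $h_{l-1}(-x)$ differ by $O(\eta^{j/2})$. On $F$, the function $z_l$ is within $O(\eta)$ of an affine function whose slope is bounded away from zero. So there is $x_{j+1}=x_j+O(\eta^{j/2})$ with $z_l(x_{j+1})=z_l(-x)$. Then
$$Z_l(x_{j+1})-Z_l(-x)=E_l\big(h_{l-1}(x_{j+1})-h_{l-1}(-x)\big),$$
which has norm $O(\eta^{(j+1)/2})$.

Using $x_3$ and Lemma B.1, we conclude that
$$|f(x)-f(-x)|=O(\eta^{3/2})=O(n^{-1/2}\tau).$$

**Counting.** Let $g(t)=f(-x(t))/\tau$. By Lemma B.1 and (3),
$$\operatorname{Down}(g;(0,1))\le\lambda\eta/\tau\le32\Gamma\le256Nk .$$
Suppose a cell is covered and its positive site is classified correctly. Then $g\le-1+o(1)$ at its ends and $g\ge-o(1)$ at its midpoint. So the cell contributes at least $2N$ to $\operatorname{Down}(g;(0,1))$. There are therefore at most $128k\le256pn\le\delta N/4$ such cells.

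Adding the uncovered cells, at most a $\delta/2$ fraction of the positive sites is classified correctly. The error conditioned on a positive label is at least $(1-\delta/2)/(1+\delta/2)\ge1-\delta$. ∎

## E Proofs of Corollary 2.3 and Proposition 5.1

*Proof of Corollary 2.3.* Let $\bar\gamma(\theta)=\min_iy_i\mathcal N_\theta(x_i)/\|\theta\|^L$, and let $\gamma^*>0$ be its maximum. If $\bar\gamma(\theta)\ge(1+\alpha)^{-L/2}\gamma^*$, then a positive multiple of $\theta$ is $\alpha$-optimal. The conclusions of Theorem 2.1 then hold for $\theta$.

For the exponential or logistic loss $\ell$, put
$$\mathcal L(\theta)=\sum_i\ell(y_i\mathcal N_\theta(x_i)),\qquad \tilde\gamma(\theta)=\frac{\ell^{-1}(\mathcal L(\theta))}{\|\theta\|^L}.$$
Lyu and Li (2020) prove that $\tilde\gamma$ is nondecreasing along GF for a homogeneous ReLU network once $\mathcal L<\ell(0)$. From the definitions, $\tilde\gamma\le\bar\gamma$, and $\tilde\gamma(c\theta)\to\bar\gamma(\theta)$ as $c\to\infty$ whenever $\bar\gamma(\theta)>0$. So the set
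$$\{\theta\neq0:\ \tilde\gamma(\theta)>(1+\alpha)^{-L/2}\gamma^*\}$$
is open, nonempty and invariant under GF. Since $\bar\gamma$ is continuous, the margin bound passes to directional limits. This proves item 1.

Wei et al. (2019, Theorem 4.1) prove that, for a homogeneous network that can separate the sample, global minimizers of the regularized logistic loss satisfy $\bar\gamma\to\gamma^*$ as the regularization tends to zero. This proves item 2. ∎

*Proof of Proposition 5.1.* With probability at least $1-\delta$, no example lies within $\gamma=\Theta(\delta/n)$ of a sign change, and every subinterval of $[-1,1]$ of length $\Delta=O(\log(n/\delta)/n)$ contains an example.

On this event, $r$ ramps and a constant give a depth-2 network $g$ of width $2r+1$ with margin 1, whose layer norms have product $O(1/\gamma)$. Passing $\sigma(g)$ and $\sigma(-g)$ through the remaining layers costs a factor that depends only on $L$. By AM–GM and Lemma 3.1, every 1-optimal network has $V=O(1/\gamma)$ on every grid.

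Call a gap between consecutive examples *bad* if it contains a misclassified point but no sign change of the target. Form a grid from the sample and one misclassified point in each bad gap. Each added node has absolute curvature at least $2/\Delta$, so there are $O(\Delta/\gamma)$ bad gaps. All other errors lie in the at most $r+2$ gaps that contain a sign change or an end of $[-1,1]$. The test error is therefore
$$O(\Delta+\Delta^2/\gamma)=O\big(\log^2(n/\delta)/(\delta n)\big). \qquad\blacksquare$$
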